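# The Uniform Reward-Penalty-Selection Problem on Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With singleton reward sets of reward $a$ and two-element penalty sets of penalty $b$, the Reward-Penalty-Selection Problem asks for a node set $S$ of a graph that maximizes $a|S|-b\,e(S)$. Heller, Küfer and Krumke solve it on chordal graphs if $q=a/b$ is at most $1$ or at least the maximum degree $\Delta$. We determine how far these results extend on chordal graphs. For $0<q<\Delta$ the problem is NP-complete. It can be solved in time $n^{\kappa+O(1)}$, where $\kappa=\lceil\min\{q,\Delta-q\}\rceil$, and under the Exponential Time Hypothesis (ETH) the linear exponent is necessary at both ends of the range. For arbitrary $q$ and leafage $\ell$ we obtain time $2^{O(\ell^3\log^4n)}$, whereas ETH excludes time $2^{o(\ell)}n^{O(1)}$. The latter algorithm also solves the Sparsest $k$-Subgraph Problem on interval graphs in quasi-polynomial time.

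## 1 Introduction

The *Reward-Penalty-Selection Problem (RPSP)* was introduced by Heller, Küfer and Krumke [10] as a model for winner determination in combinatorial exchanges. In its hard version one selects players, collects a reward for each reward set that is hit, and pays a penalty for each penalty set that is covered. If all reward sets are singletons and all penalty sets are pairs, the instance is a graph. It is then natural to ask what happens on graphs where the *Maximum Independent Set Problem (MIS)* is easy, and chordal graphs are the standard example.

For uniform rewards $a$ and penalties $b$, two regimes are settled in [10]. If $a/b\le1$, some optimal selection is an independent set, so chordal instances are tractable. If $a/b\ge\Delta$, selecting every player is optimal. Hardness on chordal graphs is shown there only for non-uniform weights, which can hide an arbitrary graph inside a clique. This leaves the range $1<a/b<\Delta$ open.

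We show that both regimes can be enlarged by any additive constant and, unless FPT $=$ W[1], by no unbounded amount. In particular, the condition on $a/b$ cannot be dropped from the result of [10] on chordal graphs unless P $=$ NP. Our hard instances have tree representations with many leaves, and we prove that this is unavoidable: polylogarithmic *leafage* gives quasi-polynomial time for every $a/b$. Under ETH, polylogarithmic growth is also the limit (Theorem 3.8).

The closest earlier work concerns the *Sparsest $k$-Subgraph Problem*, which asks for $k$ nodes inducing the fewest edges. It is NP-hard on chordal graphs [14] and fixed-parameter tractable there with respect to $k$ [3]. Its complexity on interval graphs is left open in this line of work (cf. [13]). The uniform RPSP reduces to this problem by trying all $k$, so hardness of the RPSP does not follow from [14]. The related Maximum Cut Problem is NP-hard on interval graphs [1]. It has approximation schemes on these graphs [2, 6] and an exact $2^{\tilde O(\sqrt n)}$ algorithm on unit interval graphs [12].

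Our dynamic program and the exchange of a player for one with a smaller neighborhood are standard. The partition into rows in Section 3.2 resembles the bubble model of Heggernes et al. [9]. The new part of the algorithm is a short description of an optimal selection, from which it can be recovered by linear programming.

Section 2 defines the problem and proves the lower bounds. Section 3 gives the two algorithms and the resulting thresholds. Section 4 treats sparsest subgraphs, and Section 5 closes with open questions.

## 2 Problem Definition and Complexity Results

For a graph $G=(V,E)$ and $S\subseteq V$, let $e(S)$ be the number of edges inside $S$. We call the elements of $V$ *players* and write $n=|V|$. Logarithms have base two.

**Definition 2.1 (Uniform RPSP).** Given a graph $G$ of maximum degree $\Delta$ and a rational number $q=a/b>0$, find a set $S\subseteq V$ that maximizes $q|S|-e(S)$. We put
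$$\kappa:=\lceil\min\{q,\max\{\Delta-q,0\}\}\rceil .$$

A graph is chordal if and only if it has a *representation*: a tree $T$ with subtrees $T_v$, $v\in V$, such that two players are adjacent exactly if their subtrees share a node (cf. [7]). The *bag* $K_t:=\{v:t\in T_v\}$ of a node $t$ is a clique. The *leafage* $\ell$ is the least number of leaves in a representation, where we take $\ell\ge2$. Interval graphs are the case $\ell=2$. For a connected chordal graph, a representation with $O(n)$ nodes and the least number of leaves can be computed in polynomial time [8].

We use the following facts on deciding whether a graph with $h$ nodes has an independent set of size $k$. This problem is NP-complete, and W[1]-hard with respect to $k$ (cf. [5]). Under ETH it can be solved neither in time $2^{o(h)}$ [11] nor in time $f(k)h^{o(k)}$ for a computable function $f$ [4].

We first allow individual rewards $r_v$, with profit $\sum_{v\in S}r_v-e(S)$. Let $H$ be a graph with $h\ge2$ nodes and let $1\le k\le h$. We construct a graph $G_0$ with $4h$ players as follows.

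- The nodes of $H$ form a clique $W$, and each has reward $k+1$.
- For each $v\in W$ there is a player $z_v$ with reward $2$. It is adjacent to $v$ and to the $H$-neighbors of $v$.
- For each $v\in W$ there are two players $x_v,x'_v$ with reward $1$. Each is adjacent to $v$ and $z_v$.

The graph $G_0$ is chordal. Indeed, take a root with bag $W$ and, for each $v$, a child with bag $N_H[v]\cup\{z_v\}$. Give this child two children with bags $\{v,z_v,x_v\}$ and $\{v,z_v,x'_v\}$. This representation has $2h$ leaves.

The purpose of $x_v$ and $x'_v$ is to make $z_v$ unnecessary unless $v$ is selected. Hence a selected player does not pay for its unselected $H$-neighbors.

**Lemma 2.2.** *The maximum profit in $G_0$ is at most $2h+\binom{k+1}2$. Equality holds if and only if $H$ has an independent set of size $k$.*

*Proof.* Fix the set $U$ of selected players in $W$. The triples $\{z_v,x_v,x'_v\}$ can then be optimized separately. Let $d_v$ be the number of $H$-neighbors of $v$ in $U$.

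If $v\notin U$, selecting $x_v$ and $x'_v$ yields $2$, and any choice containing $z_v$ yields $2-d_v$. So the triple contributes $2$. If $v\in U$, neither $x_v$ nor $x'_v$ can increase the profit, and $z_v$ yields $1-d_v$. So the triple contributes $1$ if $d_v=0$, and $0$ otherwise.

With $m=|U|$, the best profit for $U$ is therefore
$$2h+km-\binom m2-|\{v\in U:d_v>0\}|.$$
We have $km-\binom m2\le\binom{k+1}2$, with equality exactly for $m\in\{k,k+1\}$. The last term vanishes exactly if $U$ is independent in $H$. ∎

Next we make the rewards uniform, once for each end of the range.

**Lemma 2.3.** *From $H$ and $k$ one can construct two chordal instances of the uniform RPSP with leafage at most $6h$. The optimum of each differs from that of $G_0$ by a known constant. The first has $q=k+1$ and $O(kh)$ players. The second has $\Delta-q=k+1$ and $O(h^2)$ players.*

*Proof.* Both instances arise by attaching players of degree one to the players of $G_0$. All those attached to one player $w$ can be placed along a new path of the tree, which is added to $T_w$. Thus the graph stays chordal and the number of leaves grows by at most $4h$.

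For the first instance put $q=k+1$ and attach $q-r_w$ players to $w$. Since $q\ge1$, we may assume that all attached players are selected. Selecting $w$ then gains $q$ and pays for $q-r_w$ new edges, so its net reward is $r_w$.

For the second instance we look at the unselected players. In every graph, a set $D\subseteq V$ satisfies
$$q|V\setminus D|-e(V\setminus D)=qn-|E|+\sum_{v\in D}(\deg v-q)-e(D).$$
Put $q=4h$ and attach $q+r_w-\deg_{G_0}w$ players to $w$. Then $\deg w-q=r_w$, and $\Delta-q=k+1$. An attached player has $\deg v-q<0$ and lies in no optimal set $D$. Hence choosing $D$ is the problem on $G_0$. ∎

**Theorem 2.4 (Complexity on chordal graphs).** *Consider the uniform RPSP on chordal graphs with integer $q$ and $1<q<\Delta$.*

1. *The decision problem is NP-complete. It is W[1]-hard with respect to $q$, and also with respect to $\Delta-q$.*
2. *Under ETH it has no algorithm with running time $f(q)n^{o(q)}$ or $f(\Delta-q)n^{o(\Delta-q)}$ for computable $f$, and none with running time $2^{o(q+\ell)}n^{O(1)}$.*
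3. *For fixed $k$ and $c\ge2$, an $O(n^c)$ algorithm for $q=k+1$ decides in time $O(h^c)$ whether an arbitrary graph with $h$ nodes has an independent set of size $k$.*

*Proof.* Membership in NP is clear. By Lemmas 2.2 and 2.3 we have polynomial reductions from the MIS with $q=k+1$ and with $\Delta-q=k+1$. Both satisfy $1<q<\Delta$; in the first, $x_v$ has degree $k+2$. The first reduction also has $q+\ell=O(h)$, and for fixed $k$ it has $n=O(h)$ and takes time $O(h^2)$. The claims follow from the facts on the MIS stated above. ∎

## 3 Problem Variants

Both algorithms of this section compute, for every bag, a list of possible selections. These lists are combined by the usual dynamic program on a tree decomposition (cf. [5]).

**Lemma 3.1.** *Let a representation with $O(n)$ nodes be given, together with a list $\mathcal L_t$ of subsets of $K_t$ for each node $t$. Consider the sets $S$ with $S\cap K_t\in\mathcal L_t$ for all $t$. In time $n^{O(1)}\max_t|\mathcal L_t|$ one can find, for each possible size, such a set with minimum $e(S)$.*

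*Proof.* Root $T$. For a node $t$, a set $U\in\mathcal L_t$ and a number $j$, store the least number of edges of a $j$-element selection among the players that occur at or below $t$. The selection must meet $K_t$ in $U$ and respect the lists below $t$.

For each child $t'$, group its entries by size and by their intersection with $K_t\cap K_{t'}$, and keep the minimum of each group. Then merge the children into the entries of $t$ one at a time, trying all ways to split $j$. If $U\cap K_{t'}$ has $i$ elements, exactly $i$ players and $\binom i2$ edges are counted twice, and we subtract them. ∎

### 3.1 Uniform Weights, Bounded $\kappa$

**Theorem 3.2.** *The uniform RPSP on chordal graphs can be solved in time $n^{\kappa+O(1)}$.*

*Proof.* In a smallest optimal selection, each selected player has fewer than $q$ selected neighbors, since it could otherwise be removed. So every bag contains at most $\lceil q\rceil$ selected players.

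In a largest optimal selection, each unselected player has more than $q$ selected neighbors, and thus fewer than $\Delta-q$ unselected ones. So every bag contains at most $\lceil\max\{\Delta-q,0\}\rceil$ unselected players.

Apply Lemma 3.1 with all subsets of size at most $\kappa$ in the first case, or with their complements in the second. ∎

By Theorem 2.4, the linear dependence of the exponent on $\kappa$ is optimal under ETH.

### 3.2 Uniform Weights, Bounded Leafage

We now let $q$ be arbitrary. It suffices to find, for each $k$, a set of $k$ players with the fewest edges. Connected components can be solved separately and combined by dynamic programming over their sizes. So let $G$ be connected, with a representation that has $\ell$ leaves and $O(n)$ nodes.

Number the players $1,\dots,n$ such that $T_u\subsetneq T_v$ implies $u<v$, and put $\eta=1/n^2$. For the rest of this subsection, fix $k$ and a $k$-element set $S$ that minimizes
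$$F(S):=e(S)+\eta\sum_{v\in S}v .$$
The second term varies by less than $1$, so $S$ also minimizes $e(S)$. Moreover,
$$v\in S\ \text{ and }\ T_u\subsetneq T_v\quad\Longrightarrow\quad u\in S,\tag{1}$$
since otherwise exchanging $v$ for $u$ would decrease $F$.

Our aim is to describe each set $S\cap K_t$ by few bits. The objects below depend on $S$, and the algorithm will enumerate their descriptions.

#### 3.2.1 Rows

Root $T$ at a leaf. The nodes of degree other than two divide $T$ into at most $2\ell-3$ paths. We call these nodes *cut nodes* and add further cut nodes on each path from top to bottom. The piece of $T$ between two consecutive cut nodes is a *link*.

Let $p$ be the last cut node reached on a path, initially its upper end. Consider the players outside $S$ whose subtree lies strictly between $p$ and the lower end of the path.

- If there is none, the link from $p$ to the lower end is *open*, and the path is finished.
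- Otherwise choose one whose subtree ends first. The lowest node of this subtree is the next cut node, and the link from $p$ to it is *blocked*.

By construction, every player whose subtree contains no cut node belongs to $S$. By (1), no player whose subtree contains both ends of a blocked link belongs to $S$. All remaining players are called *free*.

The cut nodes in the subtree of a free player have a unique highest element. Let the *row* $V_p$ consist of the free players for which this element is $p$. Each row is a clique.

View the links as the edges of a tree on the cut nodes, and contract the open ones. The *distance* of two cut nodes is the distance of their images in the resulting tree. This tree has at most $\ell$ leaves, and at most $2\ell-3$ links were contracted. Hence
$$\text{at most }\ell(r+2)\text{ cut nodes lie within distance }r\text{ of a given one.}\tag{2}$$
Two distinct cut nodes are *neighbors* if one is an ancestor of the other and their distance is at most one. By (2), a cut node has at most $3\ell$ neighbors.

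**Lemma 3.3.** *Edges between distinct rows occur only between rows of neighbors. If $p$ is a proper ancestor of $p'$, there is a linear order $\prec$ on $V_p\cup V_{p'}$ such that $u\in V_p$ and $v\in V_{p'}$ are adjacent exactly if $v\prec u$.*

*Proof.* Two subtrees meet exactly if one contains the highest node of the other. Let $u\in V_p$ and $v\in V_{p'}$ with $p\ne p'$, and suppose that $T_u$ contains the highest node $t$ of $T_v$. The node $t$ equals $p'$ or lies inside the link above $p'$.

If $p$ were below $p'$, then $T_u$ would contain $p'$, contrary to $u\in V_p$. So $T_u$ contains the upper end $p_0$ of the link above $p'$. Then $p$ equals $p_0$ or is an ancestor of it. Since $u$ is free, all links between $p$ and $p_0$ are open. Thus $p$ and $p'$ are neighbors.

For the second claim, consider the path from $p$ to $p'$. Place $u\in V_p$ at the lowest node of $T_u$ on this path, and place $v\in V_{p'}$ at the highest node of $T_v$. Order the players from top to bottom. At equal positions put $V_{p'}$ first, and break the remaining ties by the numbering. ∎

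#### 3.2.2 Cells

The *cost* of a player $v\in V_p$ is
$$c(v):=|(N(v)\cap S)\setminus V_p|+\eta v .$$
The costs are distinct multiples of $\eta$. An exchange inside a row does not change the number of edges in that row. Hence every selected player of $V_p$ has smaller cost than every unselected one.

Choose a threshold $\tau_p$ above the selected costs and below the unselected costs, such that the *slack* $s(v):=|c(v)-\tau_p|$ lies in $[\eta/2,\,n+1]$ for all $v\in V_p$. For $A\subseteq V_p$ and an integer $\alpha\ge0$, let $g(A,\alpha)$ be the least total slack of $\alpha$ selected and $\alpha$ unselected players of $A$. We set it to $\infty$ if there are too few such players.

Put $C:=18\ell$, and let $p,p'$ be neighbors. An interval $Q$ of their order $\prec$ is *stable* if
$$g(Q\cap V_p,\alpha)+g(Q\cap V_{p'},\beta)\ge C\alpha\beta\qquad\text{for all integers }\alpha,\beta\ge0.\tag{3}$$
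The next lemma is the core of the algorithm. In $m$ unstable intervals, the price of changing the selection grows linearly in $m$, while the possible gain grows quadratically.

**Lemma 3.4.** *The order on $V_p\cup V_{p'}$ can be partitioned into $O(\ell\log^2n)$ stable intervals.*

*Proof.* Let $p$ be the ancestor. A single player forms a stable interval. Repeatedly remove a longest stable prefix, and suppose this gives $M$ intervals. Each interval but the last becomes unstable when the next player is added. Taking every second one gives $\lfloor M/2\rfloor$ disjoint unstable intervals.

For each of them take a pair $\alpha,\beta\ge1$ that violates (3), and round both numbers down to powers of two. Since $g$ is nondecreasing, the rounded pair satisfies
$$g(Q\cap V_p,\alpha)+g(Q\cap V_{p'},\beta)<4C\alpha\beta .\tag{4}$$
There are at most $(1+\log n)^2$ rounded pairs. Put $m=16C$. It suffices to show that no pair belongs to $4m$ of the intervals.

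Suppose that $(\alpha,\beta)$ does. Divide these $4m$ intervals, in the order $\prec$, into four groups of $m$. Using the players that witness (4), change $S$ as follows.

1. In each interval of the first group, add $\beta$ players of $V_{p'}$.
2. In each interval of the second group, remove $\alpha$ players of $V_p$.
3. In each interval of the third group, remove $\beta$ players of $V_{p'}$.
4. In each interval of the fourth group, add $\alpha$ players of $V_p$.

Let $d_v\in\{-1,0,1\}$ be the change at player $v$. Both rows keep their number of selected players. So the new selection has size $k$, and $F$ changes by
$$\sum_v c(v)d_v+\sum_{\substack{u\in V_p,\ v\in V_{p'}\\ v\prec u}}d_ud_v .$$
As $d$ sums to zero on each row, the first sum equals $\sum_v s(v)|d_v|$. By (4) this is less than $16mC\alpha\beta=m^2\alpha\beta$.

In the second sum, the second group contributes $(-m\alpha)(m\beta)$. The fourth group contributes $(m\alpha)(m\beta-m\beta)=0$. Hence $F$ decreases, a contradiction. ∎

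We fix such a partition for each pair of neighbors and call its parts *cells*.

#### 3.2.3 Recovering a Row

Let $x$ be the indicator vector of $S$. Let $P_p$ be the polytope of all $y\in[0,1]^{V_p}$ that have the same sum as $x$ on $V_p$, and on $Q\cap V_p$ for every cell $Q$ of every pair $\{p,p'\}$. For $y\in P_p$ we measure the error by
$$\sigma(y):=\sum_{v\in V_p}s(v)\,|y_v-x_v| .$$

Suppose that we have an estimate $y_{p'}\in P_{p'}$ for each neighbor $p'$ of $p$. For $v\in V_p$ define
$$\tilde c(v):=\eta v+|\{w\in N(v):T_w\text{ contains no cut node}\}|+\sum_{p'}\ \sum_{w\in N(v)\cap V_{p'}}(y_{p'})_w .$$
If all estimates agree with $x$, then $\tilde c=c$ by Lemma 3.3.

**Lemma 3.5.** *Every minimizer $y$ of $\tilde c\cdot y$ over $P_p$ satisfies $\sigma(y)\le\frac12\max_{p'}\sigma(y_{p'})$.*

*Proof.* Consider a neighbor $p'$ and a cell $Q$ of the pair $\{p,p'\}$. Put
$$\alpha_Q=\tfrac12\sum_{v\in Q\cap V_p}|y_v-x_v|,\qquad \beta_Q=\tfrac12\sum_{w\in Q\cap V_{p'}}|(y_{p'})_w-x_w| .$$
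Both differences sum to zero on the cell. Thus $y$ removes a total amount $\alpha_Q$ from selected players of $Q\cap V_p$, and adds the same amount to unselected ones.

Extend $g$ to real arguments by linear interpolation. It is cheapest to use players in order of increasing slack, so the contribution of $Q$ to $\sigma(y)$ is at least $g(Q\cap V_p,\alpha_Q)$. The same holds for $y_{p'}$ and $\beta_Q$. Inequality (3) extends to real arguments, since on each unit square both sides are affine in each variable. Summing over the cells of the pair gives
$$C\sum_Q\alpha_Q\beta_Q\le\sigma(y)+\sigma(y_{p'}).\tag{5}$$

Now let $v\in Q\cap V_p$. For every other cell $Q'$ of the pair, $v$ is adjacent to all or to none of $Q'\cap V_{p'}$, and $y_{p'}-x$ sums to zero on this set. So only the cell $Q$ matters, and $p'$ contributes at most $\beta_Q$ to $|\tilde c(v)-c(v)|$.

Restrict $x$ to $V_p$. Since $x\in P_p$, we have $\tilde c\cdot(y-x)\le0$. Since $y-x$ sums to zero, we have $c\cdot(y-x)=\sigma(y)$. Using (5) and the bound of $3\ell$ neighbors, we obtain
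$$\sigma(y)\le(c-\tilde c)\cdot(y-x)\le\sum_{p'}\sum_Q2\alpha_Q\beta_Q\le\frac{6\ell}{C}\Bigl(\sigma(y)+\max_{p'}\sigma(y_{p'})\Bigr).$$
The claim follows from $6\ell/C=1/3$. ∎

**Lemma 3.6.** *For each node $t$, the set $S\cap K_t$ can be computed in polynomial time from the representation, $t$, and a string of $O(\ell^3\log^4n)$ bits.*

*Proof.* Put $R=\lceil4\log n\rceil+4$, and let $p^*$ be an end of a link that contains $t$. The string records the following data.

- The node $p^*$, all cut nodes within distance $R+3$ of it, and which links between them are open.
- For each pair of neighbors within distance $R+2$ of $p^*$ and each of its cells, the first player of the cell and the number of selected players of both rows in the cell.

By (2) there are $O(\ell\log n)$ such cut nodes and $O(\ell^2\log n)$ such pairs. Each pair has $O(\ell\log^2n)$ cells, and each cell needs $O(\log n)$ bits. This gives the stated length.

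All cut nodes in the subtree of a player of $V_p$ have distance zero from $p$, and the subtree lies in the links incident to them. So the cut nodes within distance one of $p$, together with the link types, determine $V_p$. They also determine which players without a cut node are adjacent to $V_p$. Hence the string determines $P_p$ and the formula for $\tilde c$ for all $p$ within distance $R+1$ of $p^*$.

Choose a vertex $y_p^0$ of $P_p$ for each such $p$. In round $i=1,\dots,R$, treat all $p$ within distance $R+1-i$ of $p^*$. Form $\tilde c$ from the estimates $y_{p'}^{i-1}$, and let $y_p^i$ be an optimal vertex of $P_p$. These linear programs have polynomial size.

Initially every error is at most $n(n+1)\le2n^2$. By Lemma 3.5, each $p$ within distance one of $p^*$ satisfies
$$\sigma(y_p^R)\le2^{-R}\cdot2n^2<\eta/4 .$$
All slacks are at least $\eta/2$, so rounding $y_p^R$ to the nearest integers yields $x$ on $V_p$.

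Finally, consider a player of $K_t$. If its subtree contains no cut node, it is selected. Otherwise its subtree contains an end of the chosen link. Then it either contains both ends of a recorded blocked link and is unselected, or the player lies in one of the recovered rows. ∎

We now have all the ingredients of the algorithm.

**Theorem 3.7.** *Given a chordal graph of leafage $\ell$, one can find for every $k$ a set of $k$ players with the fewest edges in total time $2^{O(\ell^3\log^4n)}$. In particular, the uniform RPSP can be solved within this time for every $q$.*

*Proof.* For each node $t$, run the procedure of Lemma 3.6 on all strings of the permitted length. Discard the runs that fail, and collect the resulting subsets of $K_t$ in $\mathcal L_t$. For each $k$, the minimizer $S$ of $F$ respects all lists. Hence Lemma 3.1 returns an optimal set of each size. ∎

### 3.3 Thresholds for the Two Parameters

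The upper and lower bounds meet in the following sense.

**Theorem 3.8.** *Let $\lambda:\mathbb N\to\mathbb N$ be nondecreasing and computable in time polynomial in $n$. Consider the uniform RPSP on chordal graphs.*

1. *If $\lambda$ is bounded, instances with $\kappa\le\lambda(n)$ are solvable in polynomial time. If $\lambda$ is unbounded, they are not, unless FPT $=$ W[1].*
2. *If $\lambda(n)\le(\log n)^{O(1)}$, instances with $\min\{\kappa,\ell\}\le\lambda(n)$ are solvable in quasi-polynomial time. If $\log\lambda(n)/\log\log n\to\infty$, then under ETH they are not, even if both $\kappa\le\lambda(n)$ and $\ell\le\lambda(n)$.*

*Proof.* The positive statements follow from Theorems 3.2 and 3.7. For the negative ones, take the first instance of Lemma 2.3 and add isolated players. This does not increase $\kappa$. It does not increase the leafage either, since the new players fit on a path that extends a leaf.

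For the first statement, add players until $\lambda(n)\ge k+1$. Then $n$ is at most a computable function of $k$ plus $O(kh)$. A polynomial algorithm would make the MIS fixed-parameter tractable.

For the second statement, add players until $\lambda(n)\ge6h$. Then $\kappa,\ell\le\lambda(n)$, and the growth condition gives $\log n=h^{o(1)}$. A quasi-polynomial algorithm would solve the MIS in time $2^{h^{o(1)}}$, contradicting ETH. ∎

## 4 Application to a Graph Theoretical Problem

Theorem 3.7 applies directly to the Sparsest $k$-Subgraph Problem. It also applies to the *Partial Vertex Cover Problem*, which asks for $k$ nodes that touch as many edges as possible, since the complement of such a set is a sparsest subgraph on $n-k$ nodes.

**Theorem 4.1.** *On chordal graphs of leafage $\ell$, both problems can be solved in time $2^{O(\ell^3\log^4n)}$, and under ETH neither can be solved in time $2^{o(\ell)}n^{O(1)}$. On interval graphs both can be solved in time $n^{O(\log^3n)}$. Hence they are not NP-hard on interval graphs unless every problem in NP has a quasi-polynomial algorithm.*

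*Proof.* The upper bounds are Theorem 3.7, with $\ell=2$ for interval graphs. Solving either problem for all $k$ solves the uniform RPSP on the same graph, so the lower bound follows from Theorem 2.4. ∎

The rewards in Theorem 3.7 cannot be made arbitrary. The cut defined by $S$ has size $\sum_{v\in S}\deg v-2e(S)$. Thus the RPSP with individual rewards and a uniform penalty is NP-hard already for $\ell=2$ by [1]. In our proof, uniformity enters through (1).

## 5 Conclusion

We studied the uniform RPSP on chordal graphs in the range between the two tractable regimes of [10]. It is NP-complete there, and under ETH its best exponent is linear in the distance $\kappa$ from the ends of the range. Polylogarithmic $\kappa$ or polylogarithmic leafage gives quasi-polynomial time, and under ETH neither bound can be relaxed to superpolylogarithmic growth.

Two quantitative gaps remain. For fixed $q$, the exponent lies between that of finding an independent set of size $q-1$ in a general graph and $q+O(1)$, and fast matrix multiplication might lower the upper bound. For the leafage, our bounds $2^{\Omega(\ell)}$ and $2^{O(\ell^3\log^4n)}$ are only polynomially related in the exponent, and we do not claim that either is optimal.
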